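# Least Favourable Unimodal Populations for the Sum in Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample is drawn without replacement from a unimodal population on equispaced points, with minimum $a$ and maximum $b$. We compare the tail of the sample sum with that for an explicit *flat* population of the same size and mean, which is nearly uniform apart from an excess at one endpoint. If the mean stays away from the endpoints, the flat population has the larger tail at every deviation from a constant multiple of $b-a$ up to any fixed fraction, less than one, of its largest deviation. For all means and deviations, the comparison holds after a shift by an absolute multiple of $b-a$. The constants do not depend on the sample, population or support sizes, but they are not evaluated. For symmetric unimodal populations, the worst case is found exactly at every deviation. A maximal inequality and a version for independent sampling follow.

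**Keywords:** probability bounds, sampling without replacement, unimodality, least favourable distribution

## 1. Introduction

Serfling (1974) bounded the tail of a sum sampled without replacement in terms of the range of the population. Becnel, Riggs and Young (2013) sought a better parameter-free bound for unimodal populations on equispaced points. They obtained one by assuming that, after every possible history, the next draw has variance at most that of the discrete uniform law. With three or more support points and two or more draws, this assumption excludes the uniform population itself. We take up the question behind their work: under unimodality alone, which population makes a large sampling error most likely?

Let $x=(x_1,\dots,x_N)$ be a population with minimum $a$, maximum $b$ and mean $\mu$. Let $X_1,\dots,X_N$ be successive draws without replacement, and put $S_k=X_1+\dots+X_k$. For $1\le n<N$ and $\varepsilon>0$, the probabilities of interest are

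$$P_n(\varepsilon)=P_x[S_n-n\mu\ge n\varepsilon],\qquad R_n(\varepsilon)=P_x\Big[\max_{n\le k\le N}\frac{S_k-k\mu}{k}\ge\varepsilon\Big].\tag{1.1}$$

Serfling's inequality is

$$P_n(\varepsilon)\le\exp\Big[\frac{-2n\varepsilon^2}{(1-(n-1)/N)(b-a)^2}\Big].\tag{1.2}$$

Bardenet and Maillard (2015) and Greene and Wellner (2017) refined (1.2) and gave bounds involving the variance. Kemperman (1973) and Karlin (1974) showed that spreading out a population increases the expectation of every convex function of $S_n$; see also Ai, Kuželka and Pelekis (2025). Convex order alone yields tail comparisons only at the cost of a factor or a shift (Bentkus, 2004; Fresen, 2022).

For bounded unimodal laws, Jacobson (1969) found the largest variance, which belongs to a uniform law mixed with an endpoint atom. Denuit, De Vylder and Lefèvre (1999) studied extremal unimodal laws for convex orders. Ageel (2000) gave a Bernstein-type bound for independent discrete unimodal summands, and Juškevičius (2006) found the exact tail bound for one bounded unimodal observation. Exact tail comparisons for sums are known for independent symmetric unimodal summands (Birnbaum, 1948). They are also known for independent Bernoulli summands, outside a bounded neighbourhood of the mean (Hoeffding, 1956; Gleser, 1975).

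We prove a comparison of this last kind for unimodal populations. For an explicit flat population $y$ with the same size and mean as $x$,

$$P_x[S_n-n\mu\ge t]\le P_y[S_n-n\mu\ge t].\tag{1.3}$$

If $\mu$ is at least $\eta(b-a)$ from both endpoints, (1.3) holds for $C_\eta(b-a)\le t\le(1-\eta)t^*$, where $t^*$ is the largest deviation possible under $y$. This covers normal, moderate and large deviations. For an arbitrary mean, (1.3) holds on a shorter range, and for all $t\ge0$ once the threshold on the left is raised by $C(b-a)$. The population $y$ is itself unimodal for a grid of means of mesh at most $(b-a)/N$, and there (1.3) is attained. To our knowledge, the result is new even in its limiting form for independent sampling. For symmetric unimodal populations we find the worst case for all $t>0$.

The proof passes from $x$ to $y$ by moving two units apart at a time. When $x$ is close to $y$, a local limit theorem for differences shows that each move increases the tail, apart from a family of samples that is controlled separately. We represent the sample by tilted independent selections, following Erdős and Rényi (1959) and Hu, Robinson and Wang (2007).

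Section 2 defines the populations, Section 2.1 proves the basic comparison, and Section 2.2 gives the main results. Section 3 revisits the height example of Becnel et al. (2013). The Appendix contains the quoted results and the local limit calculation.

## 2. The Set $U_{N,d}$

After an affine change we may take the support to be $\{0,1,\dots,d\}$, so that $b-a=d$. The entries of a population are called *units*, and $m_j(x)$ is the number of units of $x$ equal to $j$. We write

$$p=n/N,\qquad q=1-p,\qquad v(x)=pq\sum_i(x_i-\mu)^2=\frac{N-1}{N}\operatorname{Var}_x(S_n).$$

**Definition 2.1** A population is *unimodal* if its frequencies are first nondecreasing and then nonincreasing. Let $U_{N,d}$ be the set of unimodal populations of size $N$ with minimum $0$ and maximum $d$. A population $y$ is *flat*, of integer level $h\ge1$, if

1. $m_j(y)\ge h$ for $0\le j\le d$;
2. $m_j(y)\le h+1$ for all $j$, except possibly one of the two endpoints;
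3. $\{j:m_j(y)>h\}$ is a union of at most two intervals.

**Remark 2.2** A member of $U_{N,d}$ takes every value in $\{0,\dots,d\}$, so its total $T$ lies between $d(d+1)/2$ and $Nd-d(d+1)/2$. Each integer in this range is the total of a flat population $y(T)$, constructed as follows.

Start with one copy of $\{0,\dots,d\}$ and put the spare units at $0$. Shift the blocks $\{0\},\{0,1\},\{0,1,2\},\dots$ up by one step in turn, taking a new spare unit from $0$ each time. When $\{1,\dots,d\}$ is reached and a spare unit remains, a further copy of $\{0,\dots,d\}$ is complete, and the process starts again. When the spare units run out, slide the incomplete block up to $d$. Then run the mirror image of the first phase backwards.

Carry out each shift one unit at a time, top unit first. Every stage is flat, and each step raises one unit by one. After each completed shift the population is unimodal. A block has at most $d$ units, so $y(T)$ is unimodal for at least one of any $d$ consecutive totals, and for the last total.

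### 2.1 Probability Inequalities for $U_{N,d}$

In this section $d\ge2$, and $y$ is flat with $h\le m_j(y)\le h+1$ for $j\ge1$. The population $x$ has the same size and mean as $y$, and is either unimodal or equal to $y$. We put $v=v(y)$ and note that

$$\frac{hd^3}{12}\le\sum(y_i-\mu)^2\le\sum y_i^2\le2hd^3,\qquad N\mu\le2hd^2.\tag{2.1}$$

The *common part* of $x$ and $y$ has frequencies $r_j=\min\{m_j(x),m_j(y)\}$. Let $F$ be the set of its nonzero units. Let $x^\circ$ and $y^\circ$ be what remains of $x$ and $y$ when the common part is removed. Let $D$ be the number of nonzero units of $y^\circ$, and put

$$\Delta=\sum y_i^2-\sum x_i^2 .$$

A *spread* replaces two units $j,k$, where $1\le j\le k\le d-1$, by $j-1,k+1$. Its *length* is $k-j+1$. For $f\in C^2[0,d]$, it changes the sum of $f$ over the population by

$$\int_0^1\!\!\int_{j-1}^{k}f''(u+r)\,du\,dr,\tag{2.2}$$

which is its length times a value of $f''$.

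**Lemma 2.3** *The following statements hold.*

(i) *A sequence of spreads of total length $\Delta/2$ turns $x^\circ$ into $y^\circ$. In particular, $E_xf(S_n)\le E_yf(S_n)$ for convex $f$.*

(ii) $D^3\le128h^2\Delta$.

(iii) *The sequence $r_1,\dots,r_d$ is bounded by $2h$, has total variation at most $8h$, and satisfies $\sum_{j\ge1}(h-r_j)_+\le D$.*

*Proof.* The case $x=y$ is immediate. Otherwise let $I=\{j:m_j(x)\ge h+1\}$, with $0$ removed if $m_0(x)<m_0(y)$. By unimodality $I$ is an interval $[l,l']$. It contains every unit of $x^\circ$ and no unit of $y^\circ$.

Match $x^\circ$ with $y^\circ$ in increasing order. The units that must move down start no higher than those that must move up, and the total distances in the two directions agree. So the moves can be paired into spreads. Taking $f(u)=u^2$ in (2.2) gives their total length. A spread affects only samples containing exactly one of its two units. Pairing these samples proves the convex comparison.

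Since $x^\circ$ and $y^\circ$ have the same size and total,

$$\Delta=\sum(y^\circ_i-l)(y^\circ_i-l')-\sum(x^\circ_i-l)(x^\circ_i-l')\ge\sum\operatorname{dist}(y^\circ_i,I)^2.$$

At most $4h$ nonzero units of $y^\circ$ lie at any one distance from $I$. Hence at least $D/2$ of them lie farther than $D/(8h)$ from $I$, which proves (ii).

For $j\ge1$, $r_j$ is the minimum of $\min\{m_j(x),h+1\}$ and $m_j(y)$. These two sequences have variation at most $4h$ and $4$. Also $\sum_{j\ge1}(m_j(y)-r_j)=D$. This proves (iii). □

For the rest of this section let $n\le N/2$. For real $\lambda$ define

$$\rho(u)=\frac{e^{\alpha+\lambda u}}{1+e^{\alpha+\lambda u}},\qquad t(\lambda)=\sum y_i\rho(y_i)-n\mu,$$

where $\alpha=\alpha(\lambda)$ is determined by $\sum\rho(y_i)=n$. The function $t(\lambda)$ is continuous and $t(0)=0$. Let $t^*$ be the largest possible value of $\operatorname{sgn}(\lambda)(S_n-n\mu)$ under $y$. Since $(\rho(y_i))_i$ is an average of indicator vectors of samples, $|t(\lambda)|\le t^*$ once we know that $t(\lambda)$ has the sign of $\lambda$.

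**Lemma 2.4** (i) *The number $t(\lambda)$ has the sign of $\lambda$, and $|t(\lambda)|\ge(1-e^{-|\lambda|d})v/d$.*

(ii) *For each $\eta>0$ there is $\Lambda_\eta$ such that $\mu\ge\eta d$ and $|\lambda|d=\Lambda_\eta$ imply $|t(\lambda)|\ge(1-\eta/2)t^*$.*

*Proof.* Choose $u_0\in[0,d]$ with $\rho(u_0)=p$. Then $t(\lambda)=\sum(y_i-u_0)(\rho(y_i)-p)$, and every nonzero term has the sign of $\lambda$. With $\theta=\lambda(u-u_0)$,

$$|\rho(u)-p|=\frac{pq|e^\theta-1|}{q+pe^\theta}\ge pq(1-e^{-|\theta|})\ge pq(1-e^{-|\lambda|d})\frac{|u-u_0|}{d}.$$

This proves (i). Letting $|\lambda|\to\infty$ also gives $t^*\ge v/d$.

For (ii), let $H$ be the binary entropy. The vector $(\rho(y_i))$ maximizes $\sum[H(\rho_i)+\lambda\rho_iy_i]$ over vectors in $[0,1]^N$ with sum $n$. Its entropy is at most $NH(p)\le n\log(eN/n)$.

Fix $0<\gamma<1$ and put $N'=\max\{n,\lceil\gamma hd\rceil\}$. Consider the vector giving weight $n/N'$ to the $N'$ most extreme units in the direction of $\lambda$. Its entropy is at least $n\log(N'/n)$. Its deviation is at least $t^*-\gamma nd$, because either $N'=n$ or all these units lie within $\gamma d$ of the endpoint. By (2.1), $N\le2hd/\eta$. Comparing the two vectors gives

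$$t^*-|t(\lambda)|\le nd\Big(\gamma+\frac{\log(2e/(\eta\gamma))}{|\lambda|d}\Big).$$

Finally, $nd\le2phd^2/\eta\le48v/(\eta d)\le48t^*/\eta$. Choose $\gamma$ small and then $\Lambda_\eta$ large. □

Now fix $\Lambda>0$. Suppose that $0<|\lambda|d\le\Lambda$ and that $s=n\mu+t$ is an integer, where $t=t(\lambda)$. Until the end of this section, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\Lambda$. Put

$$A=phd,\qquad \kappa=|t|/d,\qquad z=|\lambda|\sqrt v .$$

On $[0,d]$ we have $\rho(u)\asymp e^{\alpha+\lambda u}\asymp p$ and $1-\rho(u)\asymp1$. From (2.1) and $t=\sum(y_i-\mu)(\rho(y_i)-\rho(\mu))$ we get

$$v\asymp Ad^2,\qquad |t|\asymp|\lambda|v,\qquad \kappa\asymp|\lambda|dA\lesssim A\le n,\qquad z\lesssim\sqrt A.\tag{2.3}$$

In particular, $A$ is large whenever $\kappa$ is large.

Given a population $w$, select its units independently with probabilities $\rho(w_i)$. Write $\Pr$ for this law, $\xi_i$ for the selection indicators, $K=\sum\xi_i$ and $W=\sum w_i\xi_i$. Put

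$$Z(w)=e^{-\alpha n-\lambda s}\prod_i(1+e^{\alpha+\lambda w_i}).$$

If $\mathcal S$ is a family of subsets of $w$, each with $n'$ units and sum $u$, then

$$|\mathcal S|=Z(w)\,e^{\alpha(n-n')-\lambda(u-s)}\Pr[\text{the selected set is in }\mathcal S].\tag{2.4}$$

The second derivative of $\log(1+e^{\alpha+\lambda u})$ is of order $p\lambda^2$. Hence (2.2) gives

$$\log Z(y)-\log Z(x)\asymp p\lambda^2\Delta.\tag{2.5}$$

Call a subset *good* if it contains at least three units of $F$, and *bad* otherwise. The next lemma is proved in the Appendix.

**Lemma 2.5** *There are $\delta_0,\kappa_0>0$, depending only on $\Lambda$, with the following property. Suppose that $\kappa\ge\kappa_0$ and, for some $\delta\le\delta_0$,*

$$p\Delta\le\delta v/(1+z).\tag{2.6}$$

*Let $w$ be any population along the sequence of spreads from $x$ to $y$, with at most two units outside $F$ deleted. For $n'\in\{n-1,n\}$ and integer $u$, put $g(u)=\Pr[K=n',\,W=u,\,\text{good}]$. Then $Z(w)\ge e^{-C\sqrt A}Z(y)$, and*

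$$g(u)\asymp(nv)^{-1/2}\quad\text{for }|u-s|\le\sqrt v,\tag{2.7}$$

$$\Big|\log\frac{g(u+1)}{g(u)}\Big|\le\frac{|\lambda|}2\quad\text{for }s-d\le u<s.\tag{2.8}$$

**Theorem 2.6** *There is $C_\Lambda$ such that $\kappa\ge C_\Lambda$ implies*

$$P_x[\lambda(S_n-s)\ge0]\le P_y[\lambda(S_n-s)\ge0].$$

*Proof.* We choose a small $\delta$, then a large $z_0$, and finally a large $C_\Lambda$.

*Case 1: (2.6) holds.* Put $s'=s$ if $\lambda>0$, and $s'=s+1$ if $\lambda<0$. Let $Q(w)$ be the number of $n$-subsets of $w$ with sum at least $s'$, and split it as $Q_{\rm good}+Q_{\rm bad}$. We must show that $\operatorname{sgn}(\lambda)(Q(y)-Q(x))\ge0$.

Consider one spread, applied to the units $j,k$. Let $w$ be the other $N-2$ units, and let $G(u)$ count the good $(n-1)$-subsets of $w$ with sum $u$. The moving units are not in $F$, so the spread changes $Q_{\rm good}$ by exactly

$$G(s'-k-1)-G(s'-j).$$

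Both arguments lie in $[s-d,s]$, and they differ by the length of the spread. By (2.4), $G(u)=Z(w)e^{\alpha-\lambda(u-s)}g(u)$. Lemma 2.5 therefore gives, for $s-d\le u<s$,

$$\operatorname{sgn}(\lambda)(G(u)-G(u+1))\gtrsim e^{-C\sqrt A}Z(y)\frac{p|\lambda|}{\sqrt{nv}}.$$

By (2.3), $|\lambda|/\sqrt v\gtrsim A^{-3/2}d^{-2}$. Summing over the spreads and enlarging $C$, we obtain

$$\operatorname{sgn}(\lambda)\big(Q_{\rm good}(y)-Q_{\rm good}(x)\big)\ge e^{-C\sqrt A}\,\frac{Z(y)p\Delta}{d^2\sqrt n}.\tag{2.9}$$

We next bound $Q_{\rm bad}(w)$ for $w\in\{x,y\}$ by a quantity that is also proportional to $\Delta$. Let $W^\circ$ be the contribution of $w^\circ$ to $W$. Since $s=\sum y_i\rho(y_i)\gtrsim Ad$, we may assume $s\ge5d$. A bad subset has $W\le W^\circ+2d$. If also $W\ge s'$, then

$$W^\circ\ge3d\qquad\text{and}\qquad e^{-\lambda(W-s)}\le e^{|\lambda|W^\circ}.$$

On this event, summing over ordered triples of distinct units of $w^\circ$,

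$$\sum w_iw_jw_k\,\xi_i\xi_j\xi_k\ge W^\circ(W^\circ-d)(W^\circ-2d)\ge d^3.$$

Thus (2.4) gives

$$Q_{\rm bad}(w)\le\frac{Z(w)}{d^3}\sum w_iw_jw_k\,E\big[e^{|\lambda|W^\circ}\xi_i\xi_j\xi_k;\ K=n,\ \text{bad}\big].\tag{2.10}$$

Both $x^\circ$ and $y^\circ$ have total at most $Dd$. By (2.1), (2.6) and Lemma 2.3(ii),

$$D\le7\delta^{1/3}hd.\tag{2.11}$$

Absorb $e^{|\lambda|W^\circ}$ into the selection probabilities. The normalizing factor is $Ee^{|\lambda|W^\circ}\le e^{CpD}\le e^{7C\delta^{1/3}A}$. The selections remain independent, with odds of order $p$.

A given triple is now selected with probability $O(p^3)$. Since $|F|\ge hd-D\ge hd/2$, the bad event has probability at most

$$4\,E\,2^{-\sum_F\xi_i}\le4e^{-cA}.\tag{2.12}$$

Given the selections in $F$ and in the triple, the event $K=n$ has probability $O(\sqrt{A/n})$. This follows from Proposition 4 of the Appendix, because the total variance $B_0$ of the remaining indicators satisfies $n\lesssim A+B_0\lesssim A(1+B_0)$.

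Choose $\delta$ so small that the normalizing factor is at most $e^{cA/2}$, with $c$ as in (2.12). We have $Z(w)\le Z(y)$ by (2.5), and $(pD)^3\le128A^2p\Delta/d^2$ by Lemma 2.3(ii). With a smaller $c$, (2.10) becomes

$$Q_{\rm bad}(w)\lesssim e^{-cA}\,\frac{Z(y)p\Delta}{d^2\sqrt n}.$$

For large $A$, (2.9) is at least $Q_{\rm bad}(x)+Q_{\rm bad}(y)$. This settles Case 1.

*Case 2: (2.6) fails and $z\ge z_0$.* By (2.4), (2.5) and Proposition 4, the number of $n$-subsets of $x$ in the tail is at most

$$Z(x)\Pr[K=n]\lesssim\frac{Z(y)}{\sqrt n}\exp\Big(-\frac{c\delta z^2}{1+z}\Big).$$

For a lower bound under $y$, apply Lemma 2.5 to the pair $(y,y)$. At least $1/|\lambda|$ integers $u$ satisfy $0\le\lambda(u-s)\le1$. If $z_0\ge1$, they all lie within $\sqrt v$ of $s$. By (2.4) and (2.7), the number of $n$-subsets of $y$ in the tail is at least $cZ(y)/(z\sqrt n)$. This is the larger bound once $z_0$ is large enough.

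*Case 3: (2.6) fails and $z<z_0$.* Here $v(x)=v-pq\Delta\le(1-\delta')v$, where $\delta'=\delta/(2+2z_0)$. Put $\zeta_y=|t|/\sqrt v$ and $\zeta_x=|t|/\sqrt{v(x)}$. Then $\zeta_y\le Cz_0$ and $\zeta_y\le(1-\delta'/2)\zeta_x$.

By Proposition 1, the tail probability under $y$ is at least $1-\Phi(\zeta_y)-C_0\zeta_y/\kappa$. For large $\kappa$ this exceeds a constant $c_1>0$. If $\zeta_x^2\ge2/c_1$, including the case $v(x)=0$, Chebyshev's inequality bounds the tail under $x$ by $c_1$. Otherwise $\zeta_x$ is bounded, and Proposition 1 shows that the tail under $y$ minus the tail under $x$ is at least

$$\Phi(\zeta_x)-\Phi(\zeta_y)-2C_0\zeta_x/\kappa\ge(c\delta'-2C_0/\kappa)\zeta_x .$$

This is nonnegative for large $\kappa$. □

### 2.2 Main Result

**Theorem 2.7** *Let $x$ be unimodal and $y$ flat on $\{0,\dots,d\}$, with the same size $N$ and mean $\mu$, and let $1\le n<N$. Let $t^*$ be the largest possible value of $S_n-n\mu$ under $y$. There are an absolute constant $C$, and constants $C_\eta$ depending only on $\eta\in(0,\frac12]$, such that*

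$$P_x[S_n-n\mu\ge t]\le P_y[S_n-n\mu\ge t]\tag{2.13}$$

*in each of the following cases:*

(a) $Cd\le t\le v(y)/(2d)$;

(b) $\eta d\le\mu\le(1-\eta)d$ *and* $C_\eta d\le t\le(1-\eta)t^*$.

*Moreover, for every $t\ge0$,*

$$P_x[S_n-n\mu\ge t+Cd]\le P_y[S_n-n\mu\ge t].\tag{2.14}$$

*The corresponding statements hold for lower tails.*

*Proof.* If $d=1$ the populations coincide, so let $d\ge2$. The reflection $j\mapsto d-j$ interchanges the two tails. So does replacing the sample by its complement. Both operations preserve $v=v(y)$.

For (2.13), it therefore suffices to treat both tails under the conventions of Section 2.1. Increase $t$ by less than $1$ so that the threshold is an integer; this does not change the event. If $C\ge2$ and $C_\eta\ge2/\eta$, the new $t$ is at most $3v/(4d)$ in case (a) and at most $(1-\eta/2)t^*$ in case (b). By Lemma 2.4 and continuity, $t=|t(\lambda)|$ for some $\lambda$ of the required sign, with $|\lambda|d\le\log4$ or $|\lambda|d\le\Lambda_\eta$ respectively. Theorem 2.6 now applies.

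For (2.14), the same symmetries reduce us to the upper tail with exceptional endpoint $0$ and arbitrary $n$. Let $C_1\ge2$ be the constant just found for (a). If $t+C_1d\le v/(2d)$, apply (a) at $t+C_1d$. So assume that $v<2d(t+C_1d)$.

We use the exchangeable-pair identity familiar from Stein's method (Chatterjee, 2007). If $I$ is the set of sampled indices, then $\sum_{i\in I,j\notin I}(y_i-y_j)=N(S_n-n\mu)$. Interchanging $i$ and $j$ in the terms with $y_i<y_j$ gives, for any $f$,

$$N\,E_y[(S_n-n\mu)f(S_n)]=E_y\sum_{i\in I,\,j\notin I}(y_i-y_j)_+\big(f(S_n)-f(S_n-y_i+y_j)\big).$$

Take $f(u)=(u-s)_+$ with $s=n\mu+t$. Since $(y_i-y_j)_+^2\le dy_i$,

$$E_y[(S_n-n\mu)(S_n-s)_+]\le dq\,E_y[S_n;\ S_n>s].$$

Suppose that $P_y[S_n>s]>0$, and put $m=E_y[S_n-s\mid S_n>s]$. Jensen's inequality and (2.1) give

$$(t+m)m\le dq(n\mu+t+m)\le24v+d(t+m).$$

If $m\ge d$, then $v<2C_1d(t+m)$. Hence $m\le Cd$ in all cases, where $C=1+48C_1$. It follows that $E_y(S_n-s)_+\le Cd\,P_y[S_n>s]$, and this is also true when the probability is zero. By Markov's inequality and Lemma 2.3(i),

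$$P_x[S_n\ge s+Cd]\le\frac{E_y(S_n-s)_+}{Cd}\le P_y[S_n>s].\qquad\square$$

For symmetric populations no restriction on $t$ is needed. A *layer* consists of one unit at each point of an integer interval centred at $d/2$. It is *full* if it has $d+1$ units. The unimodal populations symmetric about $d/2$ are exactly the unions of layers.

Write $N=h(d+1)+k$ with $0\le k\le d$. Let $y^{\rm sym}$ consist of $h$ full layers and, if $k>0$, a layer of $k$ units. If $k>0$ and both $k$ and $d$ are even, use instead two layers of $k-1$ units and one unit. When $d+1$ divides $N$, the population $y^{\rm sym}$ is uniform. The next theorem is an analogue of Birnbaum's (1948) theorem for sampling without replacement.

**Theorem 2.8** *Let $x$ be a unimodal population of size $N$ on $\{0,\dots,d\}$, symmetric about $\mu=d/2$. Then for all $1\le n<N$ and all $t>0$,*

$$P_x[S_n-n\mu\ge t]\le P_{y^{\rm sym}}[S_n-n\mu\ge t].$$

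*Proof.* If two layers that are not full each have at least two units, move the two end units of the shorter to extend the longer, breaking ties arbitrarily. If this is impossible but three layers are not full, then two of them are single units; use these to extend the third. Each move increases the variance, and the process stops only at $y^{\rm sym}$.

A move replaces a pair $d/2\pm u$ by a pair $d/2\pm u'$ with $u'>u\ge0$. The remaining units form a union of layers. Let $V$ be the centred sum of $n-1$ draws from them. Given the number of draws from each layer, $V$ is symmetric and unimodal by Proposition 3. These conditional laws lie on the same lattice, so $V$ itself is symmetric and unimodal.

It follows that $P[|V+u|<t]$ does not increase when $u\ge0$ is increased by one: the window for $V$ loses one point and gains one farther from $0$. Only samples containing exactly one unit of the pair are affected by the move. Hence $P[|S_n-n\mu|\ge t]$ does not decrease. By symmetry, this probability is twice the upper tail. □

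We now return to (1.1). Let $\Gamma_n(t)$ be the maximum of $P_y[S_n-E_yS_n\ge t]$ over the unimodal flat populations $y$ of Remark 2.2. It depends only on $N$, $n$, $d$ and $t$.

**Corollary 2.9** *There is an absolute constant $C$ such that, for $n\varepsilon\ge Cd$,*

$$\Gamma_n(n\varepsilon)\le\max_{x\in U_{N,d}}P_n(\varepsilon)\le\Gamma_n(n\varepsilon-Cd),\qquad \max_{x\in U_{N,d}}R_n(\varepsilon)\le2\,\Gamma_n(n\varepsilon-Cd).$$

*Proof.* The lower bound is immediate. If $x$ has total $T$, apply (2.14) with $y(T)$. By Remark 2.2, $y(T)$ lies coordinatewise below a unimodal $y(T')$ with $0\le T'-T<d$. Their expected sample sums differ by less than $d$. This gives the upper bound for $P_n$.

For $R_n$, consider the event that $k$ is the largest index in $[n,N]$ with $S_k\ge k(\mu+\varepsilon)$. This event is determined by $X_{k+1},\dots,X_N$. Given these draws, $S_n$ is a sample sum from the other $k$ units, with mean at least $n(\mu+\varepsilon)$. By Corollary 2 of the Appendix, $S_n-n\mu\ge n\varepsilon-10C_0d$ with conditional probability at least $1/2$. Sum over $k$ and apply the bound for $P_n$, enlarging $C$. □

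**Corollary 2.10** *Let $X_1,\dots,X_n$ be independent with a common unimodal law on $[0,1]$ and mean $\mu\in[\eta,1-\eta]$. Let $Y_1,\dots,Y_n$ be independent with law*

$$(1-2\mu)\delta_0+2\mu\,\mathrm{Unif}[0,1]\ \ \text{if }\mu\le\tfrac12,\qquad (2\mu-1)\delta_1+(2-2\mu)\,\mathrm{Unif}[0,1]\ \ \text{if }\mu>\tfrac12 .$$

*There is $C'_\eta$, depending only on $\eta$, such that $P[\bar X\ge\mu+\varepsilon]\le P[\bar Y\ge\mu+\varepsilon]$ whenever $C'_\eta/n\le\varepsilon\le(1-\eta)(1-\mu)$. The law of $Y_1$ is unimodal, so the bound is attained.*

*Proof.* By Khinchine's theorem, the law of $X_1$ is a mixture of uniform laws on intervals with the mode as an endpoint. It is therefore a weak limit of the empirical laws of $x/d$, with $x\in U_{N,d}$, $d\to\infty$ and $N/d\to\infty$. For the corresponding flat populations, $y/d$ converges to the law of $Y_1$. Also $h\to\infty$, so $t^*/d\to n(1-\mu)$. With $n$ fixed, the draws become independent in the limit.

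Take $C'_\eta=C_{\eta/2}+1$. For every $r$ slightly below $n(\mu+\varepsilon)$, Theorem 2.7(b) and weak convergence give $P[\sum X_i>r]\le P[\sum Y_i\ge r]$. Let $r$ increase to $n(\mu+\varepsilon)$. □

**Remark 2.11** Without symmetry, some lower restriction on the deviation, of the order of the range, is necessary. The unimodal law $\frac23\mathrm{Unif}[0,\frac34]+\frac13\delta_{3/4}$ has mean $\frac12$. It gives probability $\frac13$ to $[\frac34,1]$, while the uniform law gives $\frac14$. We have not settled whether (2.13) holds for every $t\ge Cd$.

## 3. An Application

Becnel et al. (2013) consider a sample of 100 from 4,000 people whose heights, in whole inches, lie between 60 and 78. For the probability that the sample mean exceeds the population mean by at least two inches, (1.2) gives $0.0795$. Their own inequality gives $0.0064$, under their assumption on all the conditional variances.

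Suppose instead that the heights are unimodal and symmetric about 69. Since $4000=210\cdot19+10$, Theorem 2.8 identifies the worst population. It has 210 people of each height, one more of each height from 65 to 73, and a further one of height 69. With these frequencies $m_0,\dots,m_{18}$, the best possible bound is

$$P_{100}(2)\le\binom{4000}{100}^{-1}\sum_{s\ge1100}[u^{100}w^s]\prod_{j=0}^{18}(1+uw^j)^{m_j},\tag{3.1}$$

where the brackets extract a coefficient. For this population $S_{100}$ has standard deviation $54.04$. The normal approximation puts (3.1) near $10^{-4}$; this figure indicates its size and is not itself a proved bound.

Without symmetry the extremal shape is different. At mean $66.156$, the flat population has 1,408 people of height 60 and 144 of every other height. It is unimodal, yet its variance $38.03$ exceeds the uniform variance $30$. Theorem 2.7 identifies populations of this shape as the worst case throughout its range. Because the constants have not been evaluated, we do not claim that this range includes the particular values $n=100$ and $\varepsilon=2$.

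## Appendix

### 1. Standard Results

Let $\Phi$ be the standard normal distribution function.

**Proposition 1** (Höglund, 1978) *There is an absolute constant $C_0$ such that, for every population in $[0,d]$ with $v(x)>0$,*

$$\sup_u\Big|P_x\big[S_n-n\mu\le u\sqrt{v(x)}\big]-\Phi(u)\Big|\le\frac{C_0}{\sqrt{pq}}\,\frac{\sum|x_i-\mu|^3}{\big(\sum(x_i-\mu)^2\big)^{3/2}}\le\frac{C_0d}{\sqrt{v(x)}}.$$

**Corollary 2** *Every population in $[0,d]$ satisfies $P_x[S_n\ge n\mu-10C_0d]\ge1/2$ for $1\le n\le N$.*

*Proof.* If $\sqrt{v(x)}\le5C_0d$, use Chebyshev's inequality and $\operatorname{Var}_x(S_n)\le2v(x)$. Otherwise use Proposition 1 at $u=-5C_0d/\sqrt{v(x)}$, noting that $\Phi'\ge1/5$ on $[-1,0]$. □

**Proposition 3** (Sylvester, 1878; see Stanley, 1989) *The sum of a uniformly random $k$-subset of an interval of integers has a symmetric unimodal distribution. A convolution of finitely supported symmetric unimodal distributions on the integers is symmetric and unimodal.*

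**Proposition 4** *Let $\xi_i$ be independent Bernoulli variables with variances $\beta_i$, let $B_0=\sum\beta_i$, and let $\theta_i$ be real. Then*

$$\int_{-\pi}^{\pi}\big|Ee^{\mathrm i\sum(\tau+\theta_i)\xi_i}\big|\,d\tau\le\frac{C}{\sqrt{1+B_0}}$$

*for an absolute constant $C$. In particular, $\Pr[\sum\xi_i=k]\le C/\sqrt{1+B_0}$ for every $k$.*

*Proof.* We have

$$|Ee^{\mathrm i\theta\xi_i}|=\big(1-2\beta_i(1-\cos\theta)\big)^{1/2}\le e^{-\beta_i(1-\cos\theta)}.\tag{A.1}$$

If $B_0>0$, Jensen's inequality with weights $\beta_i/B_0$ bounds the integral by $\int_{-\pi}^\pi e^{-B_0(1-\cos\tau)}d\tau$. The last assertion follows by Fourier inversion. □

### 2. Proof of Lemma 2.5

*Moments.* Let $\beta_i=\rho(w_i)(1-\rho(w_i))\asymp p$, and put

$$B=\sum\beta_i,\qquad\bar w=\sum\beta_iw_i/B,\qquad\sigma^2=\sum\beta_i(w_i-\bar w)^2.$$

Then $B\asymp n$. Spreads increase the sum of squares, so $\sigma^2\lesssim p\sum y_i^2\lesssim v$. By Lemma 2.3(iii), the units of $F$ alone give $\sigma^2\gtrsim p\big(hd(d^2-1)/12-Dd^2\big)$. Hence, by (2.11), $\sigma^2\asymp v$ if $\delta_0$ is small.

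The second derivatives of $\rho(u)$ and $\log(1+e^{\alpha+\lambda u})$ are $O(p\lambda^2)$, and that of $u\rho(u)$ is $O(p|\lambda|)$. For $w=y$ we have $EK=n$ and $EW=s$. Put

$$a_1=n'-EK,\qquad a_2=u-EW-\bar wa_1.$$

Using (2.2), and allowing for the deleted units, we obtain

$$|a_1|+\Big|\log\frac{Z(w)}{Z(y)}\Big|\lesssim1+p\lambda^2\Delta,\qquad|a_2|\lesssim|u-s|+d+p|\lambda|\Delta.\tag{A.2}$$

By (2.6),

$$p\lambda^2\Delta\le\delta z\lesssim\sqrt A,\qquad p|\lambda|\Delta\le\delta\min\{\sqrt v,|\lambda|v\}.\tag{A.3}$$

This proves the assertion about $Z(w)$.

*Low frequencies.* For real $u$ define

$$f(u)=\frac1{4\pi^2}\int_{|\omega|\le1/d}\int_{-\pi}^{\pi}Ee^{\mathrm i\tau(K-n')+\mathrm i\omega(W-u)}\,d\tau\,d\omega.$$

By periodicity we may replace $\tau$ by $\tau-\omega\bar w$. The integrand becomes $\chi(\tau,\omega)e^{-\mathrm i\tau a_1-\mathrm i\omega a_2}$, where

$$\chi=\prod_iEe^{\mathrm i\theta_i(\xi_i-\rho(w_i))},\qquad\theta_i=\tau+\omega(w_i-\bar w).$$

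Put $L=\sum\beta_i\theta_i^2=B\tau^2+\sigma^2\omega^2$. We have $|\theta_i|\le\pi+1$ and $|\theta_i|\lesssim\sqrt{L/A}$. The $i$th factor of $\chi$ differs from $e^{-\beta_i\theta_i^2/2}$ by $O(\beta_i|\theta_i|^3)$. By (A.1), both have modulus at most $e^{-c\beta_i\theta_i^2}$. Replacing the factors one at a time gives

$$|\chi-e^{-L/2}|\lesssim A^{-1/2}L^{3/2}e^{-cL}.$$

Outside the rectangle of integration, $L\gtrsim A$. Integrating with and without the extra factor $-\mathrm i\omega$, we get

$$f(u)=\frac{e^{-a_1^2/(2B)-a_2^2/(2\sigma^2)}+O(A^{-1/2})}{2\pi\sigma\sqrt B},\qquad|f'(u)|\lesssim\frac{|a_2|/\sigma+A^{-1/2}}{\sigma^2\sqrt B}.$$

By (A.2), (A.3) and (2.3), for large $\kappa$,

$$f(u)\asymp\frac1{\sqrt{nv}}\ \ \text{if }|u-s|\le\sqrt v,\qquad|f'(u)|\lesssim\Big(\delta+\frac1\kappa\Big)\frac{|\lambda|}{\sqrt{nv}}\ \ \text{if }|u-s|\le d.\tag{A.4}$$

*High frequencies.* Write the characteristic function of $(K,W)$ as $\varphi_F\varphi_0$, where $\varphi_F$ comes from the units of $F$. Split $\varphi_F=\varphi_{\rm good}+\varphi_{\rm bad}$ according to whether at least three of these units are selected. By (2.12) and Proposition 4, for every $\omega$,

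$$|\varphi_{\rm bad}|\lesssim e^{-cA},\qquad\int_{-\pi}^\pi|\varphi_0|\,d\tau\lesssim\sqrt{A/n}.\tag{A.5}$$

We claim that, uniformly in $\tau$ and for $1/d\le|\omega|\le\pi$,

$$|\varphi_{\rm good}|\lesssim e^{-cA}\Big(\frac1{d^3|\omega|^3}+\frac1{d^2|\omega|}\Big).\tag{A.6}$$

In this range $\big|\sum_{j=1}^de^{\mathrm i\omega j}\big|\le(1-c)d$. For $|\omega|\ge2\pi/d$, the modulus is at most $\pi/|\omega|\le d/2$. For smaller $|\omega|$, keep the terms $k\le d/2$ in

$$d^2-\Big|\sum_{j=1}^de^{\mathrm i\omega j}\Big|^2=2\sum_{k=1}^{d-1}(d-k)(1-\cos k\omega).$$

Lemma 2.3(iii) and (2.11) now give, for small $\delta_0$,

$$\sum_{i\in F}\big(1-\cos(\tau+\omega w_i)\big)\ge chd-2D\gtrsim hd.\tag{A.7}$$

By (A.1) and (A.5), $|\varphi_{\rm good}|\lesssim e^{-cA}$. If $d\le A^3$, this implies (A.6) with a smaller $c$.

Suppose then that $d>A^3$. For $i\in F$ put $o_i=e^{\alpha+\lambda w_i}$ and $\zeta_i=o_ie^{\mathrm i(\tau+\omega w_i)}$. Since $o_i\asymp p\le A/d$, we have $o_i\le1/2$ for large $A$, and

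$$\sum o_i\asymp A,\qquad\sum o_i^2\lesssim A^2/d,\qquad\sum o_i^3\lesssim A^3/d^2.$$

Let $M(r)=\prod_{i\in F}(1+r\zeta_i)/(1+o_i)$. Then $\varphi_{\rm good}$ is the sum of the terms of $M$ of degree at least three, evaluated at $r=1$. By Taylor's formula, $|\varphi_{\rm good}|\le\max_{0\le r\le1}|M'''(r)|$. On this interval, (A.7) gives

$$|M(r)|\le\exp\Big(-\sum(o_i-r\operatorname{Re}\zeta_i)+\sum o_i^2\Big)\lesssim e^{-cA}.$$

By Lemma 2.3(iii), the sequence $r_je^{\alpha+\lambda j}$, $1\le j\le d$, has supremum and total variation $O(ph)$. Summation by parts gives $|\sum\zeta_i|\lesssim A/(d|\omega|)$. Hence $\ell=\log M$ satisfies

$$|\ell'|\lesssim\frac{A^2}{d|\omega|},\qquad|\ell''|\lesssim\frac{A^2}d,\qquad|\ell'''|\lesssim\frac{A^3}{d^2}.$$

Since $M'''=M\big((\ell')^3+3\ell'\ell''+\ell'''\big)$, (A.6) follows.

*Conclusion.* Let $e(u)=g(u)-f(u)$ for integer $u$. By Fourier inversion, $e$ is the inverse transform of $\varphi_{\rm good}\varphi_0$ over $1/d<|\omega|\le\pi$, minus that of $\varphi_{\rm bad}\varphi_0$ over $|\omega|\le1/d$. Taking a difference in $u$ multiplies the integrand by a factor of modulus at most $|\omega|$. From (A.5) and (A.6),

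$$|e(u)|\lesssim\frac{e^{-cA}}{d\sqrt n},\qquad|e(u+1)-e(u)|\lesssim\frac{e^{-cA}}{d^2\sqrt n}\lesssim\frac{|\lambda|}{\kappa\sqrt{nv}},$$

where the last step uses (2.3). Together with (A.4), the first bound gives (2.7) for large $\kappa$. The second gives

$$|g(u+1)-g(u)|\lesssim(\delta+1/\kappa)\,|\lambda|\,g(u)\qquad(s-d\le u<s).$$

Since $|\lambda|\le\Lambda$, this proves (2.8) when $\delta_0$ is small and $\kappa_0$ is large. □
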